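\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}

\begin{document}

\title{\bf A Short Proof of Ratio Optimality for\\ Dynamic Panel Data Forecasts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the theorem of Liu, Moon, and Schorfheide (2017) that a kernel implementation of Tweedie's formula delivers ratio-optimal forecasts in a short dynamic panel. The proof rests on two facts. The estimated Tweedie correction is a weighted average of the data, so its random denominator never has to be bounded from below. And kernel smoothing moves the posterior mean by a vanishing fraction of a posterior standard deviation. We keep the original predictor and the full range of bandwidths, and we cover degenerate priors and arbitrary data-dependent selection rules.
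\end{abstract}

\noindent JEL CLASSIFICATION: C11, C14, C23, C53

\noindent KEY WORDS: Empirical Bayes, Forecasting, Kernel Estimation, Panel Data, Ratio Optimality

\section{Introduction}

The purpose of this paper is to simplify the theory behind empirical Bayes forecasts for panels with many units and few periods. The setting is the model
\begin{equation}
Y_{it}=\lambda_i+\rho Y_{it-1}+U_{it},\qquad i=1,\ldots,N,\quad t=1,\ldots,T+1. \label{eq.model}
\end{equation}
An oracle who knows the common parameters and the distribution of $(\lambda_i,Y_{i0})$ predicts $Y_{iT+1}$ from the posterior mean of $\lambda_i$. Liu, Moon, and Schorfheide (2017), henceforth LMS, mimic the oracle by inserting a kernel density estimate into Tweedie's formula. Their main result, Theorem~5.5, says that the regret of this predictor is negligible relative to the sum of the posterior variances plus $N^{\epsilon_0}$, for any $\epsilon_0>0$.

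The difficulty is that the predictor divides by a density estimate, which may be very small and which depends on an estimate of $\rho$. The proof in LMS consists of six lemmas and works with seven truncation regions. It trims points of low density, expands the numerator and the denominator separately in $\rho$, bounds the fourth moments of the remainders, and applies Bernstein's inequality to keep the denominator away from zero.

We replace this machinery by three short arguments. First, we do not separate the numerator from the denominator. Their ratio is a weighted average of the data, and its derivative in $\rho$ is a weighted average minus a weighted covariance. Once the data are bounded, the effect of estimating $\rho$ is therefore controlled by a deterministic inequality. Second, because the ratio is bounded, an exact identity reduces its sampling error to the variances of two sample means. Third, we bound the smoothing bias pointwise by the Cauchy-Schwarz inequality instead of comparing integrated risks. This also handles the selection rules that appear in the LMS definition of ratio optimality; their proof is written for the case in which all units are selected. We use one smoothness condition in the form in which the proof of LMS uses it. Its printed wording is looser, and we show by example that the theorem fails if that wording is taken literally.

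The paper draws on three bodies of work. The first is empirical Bayes theory based on Tweedie's formula; see Robbins (1956) and Efron (2011). Apart from LMS, the closest paper is Brown and Greenshtein (2009), which proves ratio optimality for a vector of normal means. From these two papers we take the idea of passing through the posterior mean of a smoothed model, together with the comparison of its likelihood to the true one. Our Lemma~\ref{lem.3} is a condensed form of the corresponding argument in LMS. The journal version, Liu, Moon, and Schorfheide (2020), reformulates the assumptions to obtain uniformity over a class of priors. Our statements and all numbered references concern the 2017 version.

The second is the estimation of scores of Gaussian mixtures. Jiang and Zhang (2009) and Chen and Wu (2026) bound regret in terms of Hellinger distance. Wibisono, Wu, and Yang (2024) take this route for a kernel score whose denominator is regularized. Li, Chen, and Li (2024) study the unregularized score in its weighted-average form, but their bound for general compactly supported distributions is exponential in the inverse squared bandwidth.

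The third supplies our elementary devices. The ratio identity is the one used for self-normalized importance sampling; see Theorem~2.1 of Agapiou, Papaspiliopoulos, Sanz-Alonso, and Stuart (2017). The covering argument is standard in kernel regression; see Gy\"orfi, Kohler, Krzy\.zak, and Walk (2002, Chapter~5). Writing the change in a posterior mean as a covariance is familiar from Bayesian sensitivity analysis, e.g., Gustafson (1996). Our contribution is to show that these devices suffice for the LMS theorem. We prove each of them where it is needed and invoke no result from the papers above.

Section~\ref{sec.decision} sets up the decision problem, Section~\ref{sec.ratio} states the predictor, the assumptions, and the theorem, and Section~\ref{sec.conclusion} concludes. The complete proof is in Appendices~\ref{app.main} and~\ref{app.lemmas}. The example, which the proof does not use, is in Appendix~\ref{app.example}.

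\section{Model and Decision-Theoretic Foundation}\label{sec.decision}

\subsection{The Likelihood Function}

In (\ref{eq.model}), $T$, $\rho$, and $\sigma^2>0$ are fixed. The shocks $U_{it}$ are iid $N(0,\sigma^2)$ and independent of the iid pairs $(\lambda_i,Y_{i0})$. The prior $\pi(d\lambda)$ of $\lambda_i$ may depend on $N$ and may have atoms. Given $\lambda_i=\lambda$, the initial observation has density $\pi(y|\lambda)$. The data are $\cY^N=\{Y_{it}: i\le N,\ 0\le t\le T\}$.

Let $v=\sigma^2/T$, let $\varphi_w$ be the $N(0,w)$ density, and define
\[
\hat\lambda_i(r)=\frac1T\sum_{t=1}^T(Y_{it}-rY_{it-1}),\qquad S_i=\big(\hat\lambda_i(\rho),Y_{i0}\big).
\]
Given $\lambda_i=\lambda$, the density of $S_i$ at $s=(x,y)$ is
\[
f(s|\lambda)=\varphi_v(x-\lambda)\,\pi(y|\lambda).
\]
The sum $\sum_{t=1}^T(Y_{it}-\rho Y_{it-1}-\lambda)^2$ equals $T(\hat\lambda_i(\rho)-\lambda)^2$ plus a term that is free of $\lambda$, and the units are independent. Hence the posterior of $\lambda_i$ given $\cY^N$ is proportional to $f(S_i|\lambda)\pi(d\lambda)$. We denote its mean by $\mu_i$ and its variance by $V_i$.

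\subsection{Oracle Risk and Ratio Optimality}

A selection rule is a collection of measurable functions $D_i=D_i(\cY^N)\in\{0,1\}$. The compound risk of the forecasts $\widehat Y_{iT+1}$ is $R_N=\E\big[\sum_iD_i(\widehat Y_{iT+1}-Y_{iT+1})^2\big]$. Given $\cY^N$, the variable $Y_{iT+1}$ has mean $\mu_i+\rho Y_{iT}$ and variance $V_i+\sigma^2$. Thus the oracle risk is $R_N^{\rm opt}=\E\big[\sum_iD_i(V_i+\sigma^2)\big]$, and the regret is
\begin{equation}
R_N-R_N^{\rm opt}=\E\Big[\sum_{i=1}^ND_i\big(\widehat Y_{iT+1}-\mu_i-\rho Y_{iT}\big)^2\Big]. \label{eq.regret}
\end{equation}

\begin{definition}[LMS, Definition 3.2]\label{def.ratio}
The forecasts are $\epsilon_0$-ratio optimal if
\[
\limsup_{N\to\infty}\ \frac{R_N-R_N^{\rm opt}}{\E\big[\sum_{i=1}^ND_iV_i\big]+N^{\epsilon_0}}\le0 .
\]
\end{definition}

\section{Ratio Optimality of the Kernel Predictor}\label{sec.ratio}

For a bandwidth $B_N$, let $\kappa(x,y)=\varphi_{B_N^2}(x)\varphi_{B_N^2}(y)$. A prime on a function of $(x,y)$ denotes the derivative in $x$. The leave-one-out density estimate and its score at unit $i$ are
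\[
\hat p_{i,r}(x,y)=\frac1{N-1}\sum_{j\ne i}\kappa\big(x-\hat\lambda_j(r),\,y-Y_{j0}\big),\qquad
g_i(r)=\frac{\hat p_{i,r}'(\hat\lambda_i(r),Y_{i0})}{\hat p_{i,r}(\hat\lambda_i(r),Y_{i0})}.
\]
Let $[\,\cdot\,]^C$ be the projection onto $[-C,C]$. Given estimators $\hat\rho$ and $\hat v=\hat\sigma^2/T$, the LMS predictor is
\begin{equation}
\widehat Y_{iT+1}=\hat\mu_i+\hat\rho Y_{iT},\qquad
\hat\mu_i=\Big[\hat\lambda_i(\hat\rho)+(\hat v+B_N^2)\,g_i(\hat\rho)\Big]^{C_N}. \label{eq.predictor}
\end{equation}

Call a sequence \emph{subpolynomial} if it is $o(N^\epsilon)$ for every $\epsilon>0$. Sums and products of such sequences are subpolynomial. We write $a\lesssim b$ if $a\le c_Nb$ for all large $N$, where $c_N$ is a nonrandom subpolynomial sequence that does not depend on $i$.

\begin{assumption}[Support of the prior]\label{as.prior}
The support $\Lambda^\pi$ of $\pi(d\lambda)$ lies in $[-C_N,C_N]$, where $C_N$ is nondecreasing and subpolynomial.
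\end{assumption}

\begin{assumption}[Bandwidth]\label{as.band}
The sequence $1/B_N$ is subpolynomial and $B_NC_N'\to0$. Here $C_N'=(1+k)(\sqrt{\ln N}+C_N)$ for a constant $k>\max\{0,\sqrt{2v}-1\}$.
\end{assumption}

\begin{assumption}[Initial observation]\label{as.init}
(i) There are constants $K,\bar C>0$ and a function $m$, none depending on $N$, such that $\PP\{|Y_{i0}|>C\,|\,\lambda_i=\lambda\}\le2e^{-m(C,\lambda)}$ for $C>\bar C$ and
\[
\liminf_{n\to\infty}\ \inf_{|\lambda|\le C_n}\big(m(\tau_n,\lambda)-2\ln n\big)\ge0,\qquad \tau_n=K(\sqrt{\ln n}+C_n).
\]
(ii) There are sets $I_N$ with $\PP\{Y_{i0}\notin I_N\}\lesssim1/N$ such that, uniformly in $y\in I_N$ and $\lambda\in\Lambda^\pi$,
\[
\pi_*(y|\lambda):=\int\varphi_{B_N^2}(y-\tilde y)\,\pi(\tilde y|\lambda)\,d\tilde y=\big(1+o(1)\big)\pi(y|\lambda).
\]
\end{assumption}

\begin{assumption}[Common parameters]\label{as.est}
$\E[(\hat\rho-\rho)^4]\lesssim N^{-2}$ and $\E[(\hat\sigma^2-\sigma^2)^2]\lesssim N^{-1}$.
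\end{assumption}

These correspond to Assumptions 5.1 to 5.4 of LMS. We omit their pointwise bounds on $\pi(y|\lambda)$ and their separate condition on $\E[\hat\sigma^4]$. The estimators may depend on the entire panel in any way.

Assumption~\ref{as.init}(ii) calls for a comment. The proof in LMS uses it with $I_N=[-C_N',C_N']$. The approximation on this interval enters their Lemma~A.6, and the probability bound enters the term $B_2$ in Step~1.2 of their Lemma~A.2. That bound follows from part~(i) once $k$ is chosen with $1+k\ge K$. The printed Assumption~5.3(iii), however, refers only to the part of $[-C_N',C_N]$ that lies in the support of $\pi(\cdot|\lambda)$, and it does not tie $k$ to $K$. Appendix~\ref{app.example} shows that under this literal wording the theorem is false, so we state the condition as it is used.

\begin{theorem}\label{thm.main}
Under Assumptions~\ref{as.prior} to~\ref{as.est}, there are a sequence $\eta_N\to0$ and a subpolynomial sequence $c_N$ such that, for all large $N$ and every selection rule, the predictor (\ref{eq.predictor}) satisfies
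\begin{equation}
0\le R_N-R_N^{\rm opt}\le\eta_N\,\E\Big[\sum_{i=1}^ND_iV_i\Big]+c_N. \label{eq.oracle}
\end{equation}
In particular, it is $\epsilon_0$-ratio optimal for every $\epsilon_0>0$.
\end{theorem}

If the prior is a point mass, then $V_i=0$ and the total regret is subpolynomial, which is the accelerated rate emphasized by LMS. The sequences $\eta_N$ and $c_N$ depend on $\pi$ only through the constants and rates in the assumptions. The result is therefore uniform over any class of distributions for which the assumptions hold uniformly.

\section{Conclusion}\label{sec.conclusion}

The ratio optimality of the kernel Tweedie predictor can be proved without a lower bound on the density or on its estimate. Because the estimated correction is a weighted average, the cost of estimating both the density and the common parameters is subpolynomial without any smoothness condition. Smoothness is needed only for the bias, which is small in comparison with the posterior uncertainty of each unit.

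\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Agapiou, S., O. Papaspiliopoulos, D. Sanz-Alonso, and A. M. Stuart (2017): ``Importance Sampling: Intrinsic Dimension and Computational Cost,'' \emph{Statistical Science}, 32, 405--431.
\item Brown, L. D., and E. Greenshtein (2009): ``Nonparametric Empirical Bayes and Compound Decision Approaches to Estimation of a High-Dimensional Vector of Normal Means,'' \emph{Annals of Statistics}, 37, 1685--1704.
\item Chen, J., and Y. Wu (2026): ``Sharp Regret-Hellinger Bounds for Gaussian Empirical Bayes via Polynomial Approximation,'' arXiv:2605.02070.
\item Efron, B. (2011): ``Tweedie's Formula and Selection Bias,'' \emph{Journal of the American Statistical Association}, 106, 1602--1614.
\item Gustafson, P. (1996): ``Local Sensitivity of Posterior Expectations,'' \emph{Annals of Statistics}, 24, 174--195.
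\item Gy\"orfi, L., M. Kohler, A. Krzy\.zak, and H. Walk (2002): \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, New York.
\item Jiang, W., and C.-H. Zhang (2009): ``General Maximum Likelihood Empirical Bayes Estimation of Normal Means,'' \emph{Annals of Statistics}, 37, 1647--1684.
\item Li, S., S. Chen, and Q. Li (2024): ``A Good Score Does Not Lead to a Good Generative Model,'' arXiv:2401.04856.
\item Liu, L., H. R. Moon, and F. Schorfheide (2017): ``Forecasting with Dynamic Panel Data Models,'' arXiv:1709.10193.
\item Liu, L., H. R. Moon, and F. Schorfheide (2020): ``Forecasting with Dynamic Panel Data Models,'' \emph{Econometrica}, 88, 171--201.
\item Robbins, H. (1956): ``An Empirical Bayes Approach to Statistics,'' in \emph{Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability}, vol.~1, 157--163.
\item Wibisono, A., Y. Wu, and K. Y. Yang (2024): ``Optimal Score Estimation via Empirical Bayes Smoothing,'' arXiv:2402.07747.
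\end{list}

\appendix
\numberwithin{equation}{section}
\section{Theoretical Derivations and Proofs}

Throughout, $N$ is large and $B=B_N\le1$. We use the Gaussian tail bound $\PP\{|N(0,w)|>u\}\le2e^{-u^2/(2w)}$.

\subsection{Main Theorem}\label{app.main}

\noindent{\bf Proof of Theorem~\ref{thm.main}.} At the true $\rho$, the mean of the kernel estimate is the positive density
\[
p_*(s)=\E[\kappa(s-S_j)]=\int f_*(s|\lambda)\,\pi(d\lambda),\qquad
f_*(s|\lambda)=\varphi_{v+B^2}(x-\lambda)\,\pi_*(y|\lambda).
\]
Differentiating under the integral and using $\varphi_w'(u)=-u\varphi_w(u)/w$ gives Tweedie's formula for this smoothed model:
\begin{equation}
\mu_{*i}:=\hat\lambda_i(\rho)+(v+B^2)\frac{p_*'(S_i)}{p_*(S_i)}
=\frac{\int\lambda f_*(S_i|\lambda)\,\pi(d\lambda)}{\int f_*(S_i|\lambda)\,\pi(d\lambda)}. \label{eq.tweedie}
\end{equation}
In particular, $\mu_{*i}$, like $\mu_i$ and $\hat\mu_i$, lies in $[-C_N,C_N]$. Decompose
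\[
\widehat Y_{iT+1}-\mu_i-\rho Y_{iT}
=(\hat\mu_i-\mu_{*i})+(\mu_{*i}-\mu_i)+(\hat\rho-\rho)Y_{iT}
=A_{1i}+A_{2i}+A_{3i}.
\]
By (\ref{eq.regret}), the regret is at most $3\sum_i\E[A_{1i}^2+D_iA_{2i}^2+A_{3i}^2]$. Lemmas~\ref{lem.1} to~\ref{lem.3} below now give (\ref{eq.oracle}). The ratio in Definition~\ref{def.ratio} is then at most $\eta_N+c_NN^{-\epsilon_0}\to0$. $\blacksquare$

\subsection{Three Lemmas}\label{app.lemmas}

\noindent{\bf Truncation.} For $n\ge N$ we have $|\lambda_i|\le C_n$, so Assumption~\ref{as.init}(i) yields
\begin{equation}
\PP\{|Y_{i0}|>\tau_n\}\le6/n^2,\qquad n\ge N. \label{eq.tail}
\end{equation}
Define the event
\[
\cT=\Big\{|\hat\rho-\rho|\le1,\ \ \max_{j\le N}|Y_{j0}|\le\tau_N,\ \ \max_{j\le N,\,t\le T}|U_{jt}|\le2\sigma\sqrt{\ln N}\Big\}.
\]
By Markov's inequality and a union bound, $\PP(\cT^c)\le\E[(\hat\rho-\rho)^4]+(6+2T)/N\lesssim1/N$. Because $T$ is fixed, iterating (\ref{eq.model}) shows that there is a nonrandom subpolynomial $L=L_N\ge1$ such that, on $\cT$,
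\[
|Y_{jt}|\le L\quad\text{and}\quad|\hat\lambda_j(r)|\le L\qquad\text{for all } j\le N,\ \ 0\le t\le T,\ \ |r-\rho|\le1 .
\]

\begin{lemma}[Term $A_{1i}$]\label{lem.1}
Under Assumptions \ref{as.prior}, \ref{as.band}, \ref{as.init}(i), and \ref{as.est}, $\E[A_{1i}^2]\lesssim1/N$.
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{lem.1}. Step 1: estimated parameters.} Fix $i$ and let $\Delta_j(r)=\hat\lambda_j(r)-\hat\lambda_i(r)$. Let $\E_r$ and ${\rm Cov}_r$ denote the mean and covariance over $j\ne i$ under the probability weights proportional to $\kappa(\Delta_j(r),Y_{j0}-Y_{i0})$, and let a dot denote $d/dr$. The logarithm of the $j$th unnormalized weight has derivative $-\Delta_j\dot\Delta_j/B^2$. Hence
\[
g_i(r)=\frac{\E_r[\Delta]}{B^2},\qquad
\dot g_i(r)=\frac{\E_r[\dot\Delta]}{B^2}-\frac{{\rm Cov}_r(\Delta,\Delta\dot\Delta)}{B^4}.
\]
On $\cT$ and for $|r-\rho|\le1$, both $\Delta_j$ and $\dot\Delta_j=T^{-1}\sum_{t=1}^T(Y_{it-1}-Y_{jt-1})$ are at most $2L$ in absolute value. So, whatever the weights are,
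\begin{equation}
|g_i(r)|\le\frac{2L}{B^2}\lesssim1,\qquad |\dot g_i(r)|\le\frac{2L}{B^2}+\frac{8L^3}{B^4}\lesssim1. \label{eq.score}
\end{equation}
Put $e_i=g_i(\rho)-p_*'(S_i)/p_*(S_i)$. Projecting onto $[-C_N,C_N]$ does not increase the distance to $\mu_{*i}$. Therefore, on $\cT$,
\begin{align}
|A_{1i}|&\le|\hat\lambda_i(\hat\rho)-\hat\lambda_i(\rho)|+|\hat v-v|\,|g_i(\hat\rho)|+(v+B^2)\big(|g_i(\hat\rho)-g_i(\rho)|+|e_i|\big)\nonumber\\
&\lesssim|\hat\rho-\rho|+|\hat v-v|+|e_i|. \label{eq.lip}
\end{align}

\noindent{\bf Step 2: sampling error.} Write $\hat p=\hat p_{i,\rho}$ and evaluate all densities at $S_i$. Since $\hat p'=g_i(\rho)\hat p$,
\begin{equation}
e_i=\frac{(\hat p'-p_*')-g_i(\rho)\,(\hat p-p_*)}{p_*}. \label{eq.identity}
\end{equation}
Given $S_i$, the quantities $\hat p$ and $\hat p'$ are averages of $N-1$ iid terms $\kappa(S_i-S_j)$ and $\kappa'(S_i-S_j)$, with means $p_*$ and $p_*'$. From $\kappa\le B^{-2}$ and $x^2\kappa(x,y)\le1$ we get $\kappa^2\le B^{-4}\kappa$ and $(\kappa')^2=B^{-4}x^2\kappa^2\le B^{-4}\kappa$. Both conditional variances are thus at most $p_*/((N-1)B^4)$. In (\ref{eq.identity}), first bound $g_i(\rho)$ on $\cT$ by (\ref{eq.score}), then enlarge $\cT$ to the event $\{S_i\in[-L,L]^2\}$, and then condition on $S_i$. This gives
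\[
\E[e_i^2\,\I(\cT)]\lesssim\frac1N\,\E\left[\frac{\I\{S_i\in[-L,L]^2\}}{p_*(S_i)}\right].
\]
Partition $[-L,L]^2$ into $\lceil2L/B\rceil^2$ squares $Q$ of side at most $B$. Because $\kappa\ge1/(18B^2)$ on $[-B,B]^2$, we have $p_*(s)\ge\PP\{S_i\in Q\}/(18B^2)$ for $s\in Q$. Each square therefore contributes at most $18B^2$ to the last expectation, and $\E[e_i^2\,\I(\cT)]\lesssim1/N$.

Finally, combine this with (\ref{eq.lip}) on $\cT$, the bound $|A_{1i}|\le2C_N$ on $\cT^c$, and Assumption~\ref{as.est}:
\[
\E[A_{1i}^2]\lesssim\E[(\hat\rho-\rho)^2]+\E[(\hat v-v)^2]+\E[e_i^2\,\I(\cT)]+C_N^2\,\PP(\cT^c)\lesssim1/N.\quad\blacksquare
\]

\begin{lemma}[Term $A_{2i}$]\label{lem.2}
Under Assumptions \ref{as.prior}, \ref{as.band}, and \ref{as.init}(ii), there are a sequence $\delta_N\to0$ and sets $\mathcal S_N$ with $\PP\{S_i\notin\mathcal S_N\}\lesssim1/N$ such that, almost surely,
\[
A_{2i}^2\le4\delta_N^2V_i+4C_N^2\,\I\{S_i\notin\mathcal S_N\}.
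\]
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{lem.2}.} Let $\mathcal S_N=[-C_N',C_N']\times I_N$. We have $\hat\lambda_i(\rho)-\lambda_i\sim N(0,v)$ and $C_N'-C_N\ge\sqrt{2v\ln N}$, so $\PP\{S_i\notin\mathcal S_N\}\le2/N+\PP\{Y_{i0}\notin I_N\}\lesssim1/N$. When $S_i\notin\mathcal S_N$ we use $|A_{2i}|\le2C_N$.

Because $BC_N'\to0$, uniformly in $|u|\le2C_N'$,
\begin{equation}
\frac{\varphi_{v+B^2}(u)}{\varphi_v(u)}=\sqrt{\frac{v}{v+B^2}}\,\exp\left(\frac{B^2u^2}{2v(v+B^2)}\right)\longrightarrow1. \label{eq.gauss}
\end{equation}
Together with Assumption~\ref{as.init}(ii), this shows that for $S_i\in\mathcal S_N$ and $\lambda\in\Lambda^\pi$ we can write $f_*(S_i|\lambda)=(1+\delta(\lambda))f(S_i|\lambda)$, where $|\delta(\lambda)|\le\delta_N\le1/2$ for a nonrandom $\delta_N\to0$. By (\ref{eq.tweedie}) and $\E[\lambda_i-\mu_i|S_i]=0$,
\[
A_{2i}=\frac{\E\big[(\lambda_i-\mu_i)\,\delta(\lambda_i)\,\big|\,S_i\big]}{\E\big[1+\delta(\lambda_i)\,\big|\,S_i\big]}.
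\]
By the Cauchy-Schwarz inequality, the numerator is at most $\delta_N\sqrt{V_i}$ in absolute value. The denominator is at least $1/2$. $\blacksquare$

\begin{lemma}[Term $A_{3i}$]\label{lem.3}
Under Assumptions \ref{as.prior}, \ref{as.init}(i), and \ref{as.est}, $\E[A_{3i}^2]\lesssim1/N$.
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{lem.3}.} The sequence $\tau_n$ is subpolynomial and increases to infinity. By (\ref{eq.tail}), $\E[Y_{i0}^4]\le\tau_N^4+6\sum_{n\ge N}\tau_{n+1}^4/n^2\lesssim1$. Since $Y_{iT}$ is a fixed linear combination of $Y_{i0}$, $\lambda_i$, and the Gaussian shocks, also $\E[Y_{iT}^4]\lesssim1$. Hence $\E[A_{3i}^2]\le\big(\E[(\hat\rho-\rho)^4]\,\E[Y_{iT}^4]\big)^{1/2}\lesssim1/N$. $\blacksquare$

\subsection{An Example Concerning Assumption~\ref{as.init}(ii)}\label{app.example}

The following example shows that smoothness on $[-C_N',C_N']$ is not enough if $Y_{i0}$ is allowed to fall outside this interval. Fix any admissible $k$, set $a=2k+3$, and take $C_N=\sqrt{\ln N}+1$, $B_N=1/\ln N$, $\hat\rho=\rho$, and $\hat\sigma=\sigma$. Let $\lambda_i$ equal $C_N-1$ or $C_N$ with probability $1/2$ each, and let
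\[
\pi(y|\lambda)=e^{-\lambda^2}\varphi_1(y)+\big(1-e^{-\lambda^2}\big)\,a^{-1}\,\I\{a\lambda\le y\le a\lambda+a\}.
\]

\noindent{\bf The printed assumptions of LMS hold.} Only their Assumption~5.3 needs checking. The density is positive and bounded. Let $e^{-m(C,\lambda)}$ be the larger of its two tail probabilities beyond $\pm C$, so that $m$ is positive and increasing in $C$. With $K=a$ and $|\lambda|\le C_N$, the uniform component lies in $[-\tau_N,\tau_N]$, and thus $m(\tau_N,\lambda)\ge\tau_N^2/2\ge2\ln N$.

Now let $|y|\le C_N'$ and $\lambda\in\Lambda^\pi$. Smoothing changes the Gaussian component by a factor $1+o(1)$, as in (\ref{eq.gauss}). The uniform component lies to the right of $a\sqrt{\ln N}\ge C_N'+1$, so it adds at most $\varphi_{B^2}(1)$ to $\pi_*(y|\lambda)$. This tends to zero faster than any power of $N$, whereas $\pi(y|\lambda)$ is bounded below by a fixed power of $N$. Hence $\pi_*/\pi\to1$ uniformly on all of $[-C_N',C_N']$.

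\noindent{\bf Ratio optimality fails.} The guess $C_N-\I\{Y_{i0}<aC_N\}$ equals $\lambda_i$ with probability at least $1-1/N$ and is otherwise off by one. So $\E[V_i]\le1/N$. The event
\[
\big\{|\hat\lambda_i(\rho)-C_N|\le1,\ \ 0\le Y_{i0}-aC_N\le B\big\}
\]
has probability at least a positive constant times $B$. On this event $Y_{i0}$ is within $B$ of both uniform components, so both values of $f_*(S_i|\lambda)$ lie between positive constants. By (\ref{eq.tweedie}), $\mu_{*i}$ then stays a constant distance away from both support points. Thus, for some $c>0$,
\[
\E[A_{2i}^2]=\E[(\mu_{*i}-\lambda_i)^2]-\E[V_i]\ge cB-1/N .
\]
Lemmas~\ref{lem.1} and~\ref{lem.3} still apply. With $D_i\equiv1$, the regret is therefore at least
\[
\sum_{i=1}^N\Big(\tfrac12\E[A_{2i}^2]-\E[(A_{1i}+A_{3i})^2]\Big)\ge\frac{cN}{4\ln N}
\]
for large $N$, while the denominator in Definition~\ref{def.ratio} is at most $1+N^{\epsilon_0}$. The ratio diverges for every $\epsilon_0<1$.

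\end{document}
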